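\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}

\title{Better codes of the natural numbers by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call a non-decreasing infinite sequence of binary codeword lengths a code if its Kraft sum is exactly~$1$. Filmus proved that, given a sequence of codes as an oracle, one can compute a single code whose saving over each of them tends to infinity. We give a short, self-contained proof of this theorem. We cut a tail off each code, shorten its codewords, and sort all the resulting lengths into one list.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

A binary code of the natural numbers must have arbitrarily long codewords, and Kraft's inequality limits how slowly their lengths can grow. Levenshtein~\cite{levenshtein} and Elias~\cite{elias} designed codes whose lengths grow very slowly, and Elias gave a whole sequence of codes, each asymptotically shorter than the one before. Can some sequence of this kind be impossible to beat?

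Filmus~\cite{filmus} showed that it cannot. He considers codes with non-decreasing codeword lengths and Kraft sum exactly~$1$. From any sequence of such codes he constructs, effectively relative to the sequence, another such code whose saving over each of them tends to infinity. He uses this theorem to build hierarchies of codes, and to show that the existence of a scale of codes is independent of ZFC. A different notion of optimality, which compares expected length with entropy, was studied recently by Yan, Han and Zheng~\cite{yan}.

Filmus's proof, the only earlier one that we know of, has two stages. The first produces a better sequence of lengths with Kraft sum at most~$1/2$, taking care to keep the sequence monotone and the sum computable. The second spends the unused part of the Kraft sum in an infinite series of corrections, guided by approximations to a logarithm. Filmus raises the question of a simpler construction in~\cite[Section~3.1]{filmus}, and shows there that Elias's successor operation does not provide one.

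We give a construction with a single stage. Every code has a tail whose Kraft sum is exactly $4^{-k}$. Removing $k$ bits from each codeword in this tail raises the sum to $2^{-k}$. We take one such tail for each $k \geq 1$ and sort all the lengths. The result is monotone because it is sorted, and its Kraft sum is $\frac12+\frac14+\cdots=1$. A counting argument shows that it beats the given codes.

Section~\ref{sec:definitions} fixes the terminology, and Section~\ref{sec:main} contains the proof, which uses no outside results. In Section~\ref{sec:codewords} we describe the construction in terms of codewords, and in Section~\ref{sec:discussion} we compare it with the original one.

\section{Definitions} \label{sec:definitions}

We use the definitions of~\cite{filmus}, and write $\NN = \{0,1,2,\ldots\}$. A sequence $d$ is \emph{effective relative to} a sequence of sequences $(c_i)_{i \in \NN}$ if some algorithm computes $n \mapsto d(n)$ using an oracle for $(i,n) \mapsto c_i(n)$.

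The \emph{weight}, or Kraft sum, of a list of integers $x_0,x_1,\ldots$ is $\sum_n 2^{-x_n}$. By the theorems of Kraft~\cite{kraft} and McMillan~\cite{mcmillan}, a list of natural numbers gives the codeword lengths of a uniquely decodable binary code precisely when its weight is at most~$1$. This is the reason for identifying a code with its lengths.

\begin{definition}
A \emph{code} is a non-decreasing function $c\colon \NN \to \NN$ such that $\sum_{n=0}^\infty 2^{-c(n)} = 1$.
\end{definition}

\begin{definition}
A code $d$ is \emph{better} than a code $c$, written $d \prec c$, if $d(n) - c(n) \to -\infty$ as $n \to \infty$.
\end{definition}

\section{Existence of better codes} \label{sec:main}

The result to be proved is the following.

\begin{theorem}[{Filmus~\cite[Theorem~3.1]{filmus}}] \label{thm:main}
Let $c_0,c_1,\ldots$ be codes. There is a code $d$, effective relative to $(c_i)_{i \in \NN}$, which satisfies $d \prec c_i$ for all $i \in \NN$.
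\end{theorem}

Without monotonicity, exact weight and effectivity, this is a classical kind of statement about convergent series, going back to du~Bois-Reymond~\cite{dubois} and Hadamard~\cite{hadamard}. We borrow the usual device of amplifying a tail of size about $4^{-k}$ by a factor of $2^k$, which also appears in~\cite[Lemma~3.2]{filmus}.

The first step is to observe that the size of the tail can be prescribed exactly. The reason is the familiar divisibility property behind canonical prefix codes~\cite{schwartz}, which Filmus also uses in his forcing argument~\cite[Lemma~4.4]{filmus}.

\begin{lemma} \label{lem:tail}
For every code $c$ and every $j \in \NN$ there is $N \in \NN$ such that $\sum_{n \geq N} 2^{-c(n)} = 2^{-j}$.
\end{lemma}

\begin{proof}
The tails $t_N = \sum_{n \geq N} 2^{-c(n)}$ are positive and decrease from $1$ to $0$, so $t_{N+1} < 2^{-j} \leq t_N$ for some $N$. Multiplying by $2^{c(N)}$ gives
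\[
 a < 2^{c(N)-j} \leq a+1, \qquad \text{where } a = 2^{c(N)} t_{N+1} = 2^{c(N)} - \sum_{n \leq N} 2^{c(N)-c(n)}.
\]
Since $c$ is non-decreasing, $a$ is a positive integer. Thus $2^{c(N)-j}$ is a power of two greater than $1$, hence an integer, and so it equals $a+1$. This says that $t_N = 2^{-j}$.
\end{proof}

It remains to merge the tails. Cutting off the beginning of a code shifts its indices, which matters because its lengths may have large jumps. We will make up for the finitely many lost entries with entries of another tail.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b_1,b_2,\ldots$ be the list $c_0;\ c_0,c_1;\ c_0,c_1,c_2;\ \ldots$, in which each $c_i$ occurs infinitely often. For $k \geq 1$, Lemma~\ref{lem:tail} gives $N_k$ with $\sum_{n \geq N_k} 2^{-b_k(n)} = 4^{-k}$. Form the table whose $k$th row is
\[
 b_k(N_k) - k, \quad b_k(N_k+1) - k, \quad b_k(N_k+2) - k, \quad \ldots
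\]
This row is non-decreasing and has weight $2^k 4^{-k} = 2^{-k}$, so its entries are at least $k$ and tend to infinity. For each $\ell \in \NN$, the entries of the table which are at most $\ell$ therefore form finite initial segments of the first $\ell$ rows. Hence we can sort all the entries, with multiplicity, into a sequence $d(0) \leq d(1) \leq \cdots$, and
\begin{equation} \label{eq:sort}
 d(n) \leq \ell \quad \Longleftrightarrow \quad \text{at least $n+1$ entries of the table are at most $\ell$.}
\end{equation}
The weight of $d$ is $\sum_{k \geq 1} 2^{-k} = 1$, so $d$ is a code.

The code $d$ is effective relative to $(c_i)_{i \in \NN}$. Indeed, we find $N_k$ by adding up the rationals $2^{-b_k(0)}, 2^{-b_k(1)}, \ldots$ until the sum equals $1 - 4^{-k}$. We count the entries which are at most $\ell$ by reading each of the first $\ell$ rows until it exceeds $\ell$. By~\eqref{eq:sort}, $d(n)$ is the first $\ell$ for which the count exceeds $n$.

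Finally, fix $k$. For all large $n$, the first $N_k$ entries of row $k+1$ are at most $b_k(n) - k$, since $b_k(n) \to \infty$. So are the first $n - N_k + 1$ entries of row $k$, the last of which is $b_k(n)-k$ itself. Together these are $n+1$ entries, so~\eqref{eq:sort} gives
\[
 d(n) \leq b_k(n) - k \qquad \text{for all large } n.
\]
Each $c_i$ equals $b_k$ for arbitrarily large $k$, and so $d \prec c_i$.
\end{proof}

\subsection{Codewords} \label{sec:codewords}
The proof is complete, but it may help to see what it does to the codewords. The canonical prefix code with lengths $b_k$ encodes $n$ by the $c$ bits after the binary point of $\sum_{m<n} 2^{-b_k(m)}$, where $c = b_k(n)$. The codewords with $n \geq N_k$ are exactly those beginning with $1^{2k}$. Keep only these, and replace their prefix $1^{2k}$ by $1^{k-1}0$, which is $k$ bits shorter. As in Elias's codes~\cite{elias}, the unary prefix keeps the different values of $k$ apart. Listing all the resulting words in order of length gives a prefix code with lengths $d$.

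For example, suppose that every $c_i$ is the unary code $n \mapsto n+1$. Then $N_k = 2k$, the $k$th row is $k+1,k+2,\ldots$, and
\[
 d = 2,\ 3,3,\ 4,4,4,\ 5,5,5,5,\ \ldots
\]
Each length $\ell \geq 2$ occurs $\ell-1$ times, so $d(n) \sim \sqrt{2n}$.

\section{Discussion} \label{sec:discussion}

\textbf{Comparison with the original proof.} The proof in~\cite{filmus} keeps each length at its own index. It must therefore place its savings at jumps of the sequence to preserve monotonicity, estimate the resulting Kraft sum, and then raise that sum to~$1$. Here sorting provides monotonicity, Lemma~\ref{lem:tail} provides the exact sum, and the only price is the count of $n+1$ entries at the end. No real number is approximated, and no limit of successive corrections is taken. Along the way, Filmus also shows how to complete a non-decreasing sequence of weight less than~$1$ to a code by decreasing it pointwise~\cite[Lemma~3.4]{filmus}. We neither need nor reprove that lemma.

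\textbf{Hierarchies and scales.} The applications in~\cite[Sections~4 and~5]{filmus} use Theorem~\ref{thm:main} as a black box. Our algorithm is the same for every input sequence, so it can replace the original construction there, including in the effective hierarchies of codes.

\end{document}
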